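# The Price of Center Alignment for Point-Distribution Distances in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ψ-DR method of Zhang and Ting embeds $n$ points, divided into $k$ subsets, in $\mathbb R^p$. It aims to preserve the distance from each point to the kernel mean of each subset, and its last step makes each embedded center the average of its embedded subset. We study the smallest multiplicative distortion that any embedding with this alignment property can guarantee, for fixed $p$ and an arbitrary given partition. The answer does not depend on $n$. It is $\Theta(k^2)$ on the line and $\Theta(k)$ in the plane. For $p\ge3$ it is $k^{2/p}(\log k)^{1/2-1/p}$, within a factor $O((\log\log k)^{3/p})$. Alignment alone can cause the whole polynomial loss: for large $k$, some datasets admit distortion $1+\varepsilon$ with free centers but require $\Omega(\varepsilon k^{2/p})$ with aligned centers. The lower bounds hold for the Gaussian kernel and for arbitrarily large subsets of equal size.

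## 1. Introduction

A low-dimensional picture of labeled data is often read by comparing each point with the middle of each class. Zhang and Ting (2026) turn this into a goal for dimensionality reduction. They represent $k$ distributions by kernel mean embeddings, place $k$ centers in $\mathbb R^p$, and locate every point from its distances to the centers. A final step, *subset center alignment*, translates each embedded subset so that its average is its center. They regard this step as optional, and they use it in their experiments, where $p=2$.

Their Theorem 5.9 bounds the largest error in a point-distribution distance by a quantity that vanishes as the subsets grow. Its proof starts from an ideal configuration in $\mathbb R^p$ that reproduces all these distances exactly. It therefore leaves open what is possible for general data, and even for data with an almost ideal configuration.

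Alignment is natural, since the center a viewer sees in a scatter plot is the average of the plotted points. It also falls between two standard tools. Linear maps preserve averages, but their distortion guarantees deteriorate with $n$. Terminal embeddings have guarantees independent of $n$, but they do not preserve averages. This leads to our question: *How well can all point-distribution distances be preserved in $\mathbb R^p$ when every center must be the average of its own points?*

We fix $p$, treat the partition as part of the input, and measure error multiplicatively. Our contributions are:

1. **An example isolating the cost of alignment.** For $k\ge C\varepsilon^{-p}$, there are datasets with distortion at most $1+\varepsilon$ for free centers and $\Omega(\varepsilon k^{2/p})$ for aligned centers.

2. **A larger lower bound for $p\ge3$.** Aligned embeddings can require distortion $\Omega\big(k^{2/p}(\log k)^{1/2-1/p}(\log\log k)^{-3/p}\big)$.

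3. **A nearly matching construction.** Every dataset, of any size and with any kernel, has an aligned embedding of distortion $O\big(k^{2/p}(\log k)^{\max\{0,\,1/2-1/p\}}\big)$.

Together these determine the exponents of both $k$ and $\log k$ in every fixed dimension.

## 2. Related Work

Earlier work falls into three groups: embeddings in fixed dimension, embeddings that preserve distances to a few centers, and the geometric methods that we adapt.

The closest result is due to Matoušek (1990); see also Zouzias (2010). A random projection embeds $m$ Euclidean points in $\mathbb R^p$ with distortion $O(m^{2/p}\sqrt{\log m})$, and some sets require $\Omega(m^{1/\lceil p/2\rceil})$ under any map. With singleton subsets, this gives the lower bound $\Omega(k^{1/\lceil p/2\rceil})$ for our problem, the best earlier bound we know. We raise its exponent for every odd $p$ and gain an unbounded factor for every even $p\ge4$. For $p=2$, the order $\Omega(k)$ already follows from Matoušek's theorem; the new results there are the matching upper bound and the separation from free centers.

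Terminal embeddings preserve distances from all points to $k$ fixed points (Elkin et al., 2017; Mahabadi et al., 2018). Dimension $O(\varepsilon^{-2}\log k)$ suffices for distortion $1+\varepsilon$ (Narayanan & Nelson, 2019). These maps are nonlinear and do not preserve means. We borrow from them the idea of locating a point relative to its nearest terminal. Makarychev et al. (2019) preserve clustering costs, but not individual distances, in dimension independent of $n$. The sharp Johnson–Lindenstrauss bounds (Larsen & Nelson, 2017; Jain, 2026) concern distortion close to one and growing dimension.

Our upper bound minimizes a Coulomb energy over matrices. For $p=1$ and $p=2$, this is essentially the extremal choice behind the plank theorems of Bang (1951) and Ball (2001); see Ortega-Moreno (2021). Averaging a perturbation over a sphere follows Lieb's separation argument for Coulomb minimizers (see Lieb et al., 2019). Our lower bounds use the classical representation of a fine grid as the difference of two small grids. They also use the link between $\varepsilon$-nets and sets meeting all large ellipsoids (Solomon & Weiss, 2016).

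## 3. Problem Formulation

A *dataset* consists of points $x_1,\dots,x_n$, a positive definite kernel with feature map $\phi$, and a partition of $[n]$ into nonempty subsets $C_1,\dots,C_k$. Put

$$
\mu_c=\frac1{|C_c|}\sum_{i\in C_c}\phi(x_i),\qquad d_{ic}=\|\phi(x_i)-\mu_c\|.
$$

These are the distances in Theorem 5.9 of Zhang and Ting, taken for the empirical distributions. Sampling error thus plays no role.

An *embedding* consists of points $z_1,\dots,z_n$ and centers $\bar z_1,\dots,\bar z_k$ in $\mathbb R^p$. It has **distortion** at most $D$ if, for some scale $s>0$,

$$
s\,d_{ic}\le\|z_i-\bar z_c\|\le Ds\,d_{ic}\qquad\text{for all }i,c.
$$

It is **aligned** if

$$
\bar z_c=\frac1{|C_c|}\sum_{i\in C_c}z_i\qquad\text{for all }c.
$$

The output of Ψ-DR with its post-processing is aligned. Let $D_{\rm free}$ be the infimum of the distortion over all embeddings, and $D_{\rm al}$ the infimum over aligned ones.

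*Problem* 3.1. For fixed $p$, determine the growth of $W_p(k)=\sup D_{\rm al}$, where the supremum is over all datasets with $k$ subsets.

For a map $f:Y\to\mathbb R^p$ on a finite Euclidean set, call the numbers $\|f(y)-f(y')\|/\|y-y'\|$, $y\ne y'$, its *ratios*. Its distortion is the largest ratio divided by the smallest, and is infinite if a ratio vanishes. Let $\operatorname{gen}_p(Y)$ and $\operatorname{lin}_p(Y)$ be the infima of this distortion over all maps and over linear maps, respectively.

Throughout, $k\ge2$ and $\gamma_p=\max\{0,1/2-1/p\}$. In estimates, $C$ and $c$ denote positive constants that depend only on $p$.

## 4. Problem Decomposition and Solution Strategy

Our construction has two stages. The first treats at most $2k$ points linearly. The second places all points by nonlinear corrections that cancel within each subset.

Write $\xi_i=\phi(x_i)$. Let $a_i$ be a mean nearest to $\xi_i$, and let $r_i=\|\xi_i-a_i\|$. In each subset, choose an index with the largest $r_i$ and call it the *leader*. The other indices form the set $C_c'$ of *followers*. Define

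$$
Q=\{\mu_1,\dots,\mu_k\}\cup\{\xi_i:i\text{ is a leader}\},\qquad
w_c=\frac{\sum_{i\in C'_c}(\xi_i-a_i)}{\sum_{i\in C'_c}r_i},
$$

with $w_c=0$ if the denominator vanishes. Then $|Q|\le2k$ and $\|w_c\|\le1$.

**Spreading the means and leaders.** We find a linear map $\Lambda$ into $\mathbb R^p$ and a number $M\ge k^{1/p}$ such that

$$
\|\Lambda v\|\le M\|v\|\quad\text{for all }v\in(Q-Q)\cup\{w_1,\dots,w_k\},\tag{1}
$$

$$
\operatorname{diam}\Lambda(S)\ge(|S|-1)^{1/p}\operatorname{diam}S\quad\text{for all nonempty }S\subseteq Q.\tag{2}
$$

For pairs, (2) says that $\Lambda$ does not contract. For larger sets, it guarantees room between the centers.

**Locating the points.** For $q\in Q$ and $r>0$, define the forbidden region

$$
\operatorname{Bad}(q,r)=\bigcup_{c=1}^kB\Big(\Lambda\mu_c,\ \frac{\|q-\mu_c\|+r}{27}\Big),
$$

where $B(x,\rho)$ is the closed ball of radius $\rho$ about $x$.

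---

**Algorithm 1** Aligned embedding

1. Find $\Lambda$ and $M$ satisfying (1) and (2). Set $\bar z_c=\Lambda\mu_c$.
2. For each $c$, number $C_c$ as $1,\dots,m$ so that $r_1\le\dots\le r_m$ and $m$ is the leader. Then perform steps 3–5.
3. Set $b_j=\Lambda a_j+r_j\Lambda w_c$ for $j<m$. Set $b_m=\Lambda\xi_m$ and $s_0=s_m=0$.
4. For $j=1,\dots,m-1$, set $s_j=0$ if $r_j=0$. Otherwise choose $s_j\in B(0,Mr_j)$ such that
   - $b_j+s_j-s_{j-1}\notin\operatorname{Bad}(a_j,r_j)$, and
   - if $j=m-1$, also $b_m-s_j\notin\operatorname{Bad}(\xi_m,r_j)$.
5. Set $z_j=b_j+s_j-s_{j-1}$ for $j=1,\dots,m$.

---

## 5. Theoretical Analysis

Three lemmas justify Algorithm 1, and a fourth reduces the lower bounds to statements about linear maps. Table 1 lists the results. All proofs are in the appendices.

*Table 1.* Summary of the results for fixed $p$.

| Result | Description | Reference |
|---|---|---|
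| Energy minimizer | Few vectors in any one cone have short images. | Lem. 5.2 |
| Spreading map | Conditions (1) and (2) can be met. | Lem. 5.3 |
| Free space | Forbidden regions have small volume. | Lem. 5.4 |
| Forced linearity | Lower bounds for linear maps transfer to aligned embeddings. | Lem. 5.5 |
| Upper bound | $D_{\rm al}\le Ck^{2/p}(\log k)^{\gamma_p}$ for every dataset. | Thm. 5.6 |
| Price of alignment | $D_{\rm free}\le1+\varepsilon$ and $D_{\rm al}\ge c\varepsilon k^{2/p}$ can hold together. | Thm. 5.7 |
| Logarithmic factor | The exponent $\gamma_p$ is optimal. | Thm. 5.8 |

The lower bounds hold within the following class.

**Definition 5.1** (Regular Datasets). Let $\alpha\in(0,1)$ and $n_0\ge1$. A dataset is *$(\alpha,n_0)$-regular* if:

- its points are distinct and lie in a Euclidean unit ball;
- its kernel is $\exp(-\|x-x'\|^2/2)$;
- all subsets have the same size, which is at least $n_0$;
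- in each $C_c$, at least a $1-\alpha$ fraction of the indices satisfy $d_{ic}<d_{ic'}$ for all $c'\ne c$.

The kernel is bounded, normalized and characteristic, and the subsets are balanced, as in the analysis of Ψ-DR. The last condition makes the partition agree with the nearest-mean rule on almost all points.

**Lemma 5.2** (Energy Minimizer). *For any unit vectors $v_1,\dots,v_N\in\mathbb R^d$, there is $\Pi\in\mathbb R^{p\times d}$ with $\|\Pi\|_F\le CN^{1/p}d^{\gamma_p}$ such that, for every unit vector $h$ and every $t>0$,*

$$
\#\{i:\ |\langle v_i,h\rangle|\ge\tfrac12,\ \|\Pi v_i\|\le t\}\le(8t)^p.
$$

Taking $h=v_i$ gives the plank-type bound $\|\Pi v_i\|\ge1/8$. The bound for larger $t$ is what yields (2).

**Lemma 5.3** (Spreading Map). *For any set $Q$ of at most $2k$ points and any vectors $w_1,\dots,w_k$ in a Hilbert space, some linear map $\Lambda$ on their span satisfies (1) and (2) with $k^{1/p}\le M\le Ck^{2/p}(\log k)^{\gamma_p}$.*

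In particular, $\operatorname{lin}_p(Y)\le Ck^{2/p}(\log k)^{\gamma_p}$ for every $k$-point Euclidean set $Y$. This has a smaller power of $\log k$ than Matoušek's bound for random projections.

**Lemma 5.4** (Free Space). *Suppose that $Q$ contains all the means, that (2) holds, and that $M\ge k^{1/p}$. Then for all $q\in Q$ and $r>0$,*

$$
\operatorname{vol}\big(\operatorname{Bad}(q,r)\cap B(\Lambda q,3Mr)\big)\le\tfrac13\operatorname{vol}B(0,Mr).
$$

The estimate holds at every scale at once. Hence the construction needs neither a union bound over the data nor an additional coordinate.

**Lemma 5.5** (Forced Linearity). *Let $Y\subset\mathbb R^d$ be finite with $|Y|\ge2$, and let $k\ge|Y|+d+1$. Let $0<A<\operatorname{lin}_p(Y)$ and $B>\operatorname{gen}_p(Y)$. For all $\alpha$ and $n_0$, there is an $(\alpha,n_0)$-regular dataset in $\mathbb R^d$ with $k$ subsets such that $D_{\rm al}\ge A$ and $D_{\rm free}\le B$.*

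The idea is to put a few points of every subset near the vertices of one simplex. Alignment then expresses every center as a fixed affine combination of the centers at those vertices.

**Theorem 5.6** (Upper Bound). *Every dataset with $k$ subsets has an aligned embedding in $\mathbb R^p$ such that, for some $M\le Ck^{2/p}(\log k)^{\gamma_p}$ and all $i,c,c'$,*

$$
\tfrac1{27}d_{ic}\le\|z_i-\bar z_c\|\le5Md_{ic},\qquad
\|\mu_c-\mu_{c'}\|\le\|\bar z_c-\bar z_{c'}\|\le M\|\mu_c-\mu_{c'}\|.
$$

The embedding thus also controls distances between distributions, the second goal of Ψ-DR. The lower bounds below use only point-distribution distances.

**Theorem 5.7** (Price of Alignment). *Let $\varepsilon\in(0,1)$ and $k\ge C\varepsilon^{-p}$. For all $\alpha$ and $n_0$, there is an $(\alpha,n_0)$-regular dataset in $\mathbb R^{p+1}$ with $k$ subsets such that*

$$
D_{\rm free}\le1+\varepsilon,\qquad D_{\rm al}\ge c\,\varepsilon k^{2/p}.
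$$

For example, some three-dimensional datasets have a planar embedding that is accurate to one percent, yet every aligned planar embedding has distortion $\Omega(k)$. By Theorem 5.6, no dataset is worse by more than a constant factor.

**Theorem 5.8** (The Logarithmic Factor). *Let $p\ge3$ and let $k$ be sufficiently large in terms of $p$. For all $\alpha$ and $n_0$, there is an $(\alpha,n_0)$-regular dataset in dimension $O(\log k)$ with $k$ subsets such that*

$$
D_{\rm al}\ge c\,\frac{k^{2/p}(\log k)^{1/2-1/p}}{(\log\log k)^{3/p}}.
$$

Theorem 5.6, Theorem 5.7 with $\varepsilon=1/2$, and Theorem 5.8 give the answer to Problem 3.1 shown in Table 2.

*Table 2.* Bounds on $W_p(k)$ for large $k$, up to constants depending on $p$.

| Dimension | Lower bound from Matoušek (1990) | Lower bound here | Upper bound here |
|---|---|---|---|
| $p=1$ | $k$ | $k^2$ | $k^2$ |
| $p=2$ | $k$ | $k$ | $k$ |
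| $p\ge3$ | $k^{1/\lceil p/2\rceil}$ | $k^{2/p}(\log k)^{\gamma_p}(\log\log k)^{-3/p}$ | $k^{2/p}(\log k)^{\gamma_p}$ |

## 6. Conclusion

In fixed dimension, point-distribution distances can be preserved with exactly aligned centers and with distortion independent of the sample size. The optimal worst-case distortion is $\Theta(k^{2/p})$ for $p\le2$ and $k^{2/p}(\log k)^{1/2-1/p+o(1)}$ for $p\ge3$. For a worst-case given partition, no method that ends with center alignment can do better, however large its subsets. The loss of order $k^{2/p}$ persists even when an almost perfect unaligned embedding exists.

## A. Notations and Standard Facts Used

We write $\omega_p$ for the volume of the unit ball of $\mathbb R^p$, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The Coulomb potential is

$$
\psi(r)=\frac{r^{2-p}}{p-2}\quad(p\ne2),\qquad\psi(r)=-\log r\quad(p=2).
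$$

In every dimension, $\psi'(r)=-r^{1-p}$. For $p\ge2$ we set $\psi(0)=+\infty$.

**(F1) Newton's theorem.** If $w$ is uniform on the sphere of radius $s\ge0$ about the origin of $\mathbb R^p$, then $\mathbb E\,\psi(\|x+w\|)=\psi(\max\{\|x\|,s\})$. For $p=1$ the sphere is $\{\pm s\}$.

**(F2) Johnson and Lindenstrauss (1984).** For any $N\ge2$ vectors in a Hilbert space, there is a linear map $J$ into $\mathbb R^d$, with $d\le C\log N$, such that $\|v\|\le\|Jv\|\le2\|v\|$ for each of them.

**(F3) Hitting sets.** Consider the sets $\{x:P(x,\theta)\ge0\}$, $\theta\in\mathbb R^m$, where $P$ is a polynomial of degree at most two in $\theta$. This family has VC dimension $O(m)$ by Warren's (1968) bound on sign patterns. Hence, for any probability measure and $\beta\in(0,1/2]$, some set of $O(m\beta^{-1}\log(1/\beta))$ points of its support meets every member of measure at least $\beta$ (Haussler & Welzl, 1987; Blumer et al., 1989).

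**(F4) Anderson (1955).** A centered Gaussian with covariance at most the identity gives every origin-symmetric convex set at least its standard Gaussian measure.

**(F5) Nets of spheres.** The unit sphere of $\mathbb R^{p+1}$ has a $\delta$-net of size at most $C\delta^{-p}$ for $\delta\le1$. The unit sphere of $\mathbb R^d$ has a $\frac12$-net of size at most $5^d$. On such a net, $\max\|\Pi v\|\ge\frac12\|\Pi\|_{\rm op}$ for every linear $\Pi$.

## B. Proof of Lemma 5.2

Define

$$
H(\Pi)=\tfrac12\|\Pi\|_F^2+\sum_{i=1}^N\psi(\|\Pi v_i\|).
$$

This function is lower semicontinuous, is finite at generic matrices, and tends to $+\infty$ as $\|\Pi\|_F\to\infty$. Let $\Pi$ be a minimizer and put $u_i=\|\Pi v_i\|$.

**The norm.** The derivative of $H(\lambda\Pi)$ vanishes at $\lambda=1$, so $\|\Pi\|_F^2=\sum_iu_i^{2-p}$. For $p=2$, this gives $\|\Pi\|_F=\sqrt N$. For $p=1$, it gives $\|\Pi\|_F^2\le N\|\Pi\|_F$, so $\|\Pi\|_F\le N$.

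For $p\ge3$, we have $\psi\ge0$, and $\mathbb E\,\psi(\|g\|)$ is finite for a standard Gaussian $g\in\mathbb R^p$. Let $G$ be a standard Gaussian $p\times d$ matrix and let $\sigma=(N/d)^{1/p}$. Then

$$
\tfrac12\|\Pi\|_F^2\le\mathbb E\,H(\sigma G)\le\tfrac12pd\sigma^2+CN\sigma^{2-p}\le Cd\sigma^2.
$$

Thus $\|\Pi\|_F\le CN^{1/p}d^{1/2-1/p}$.

**The count.** Let $w$ be uniform on the sphere of radius $4t$ in $\mathbb R^p$. We have $(\Pi+wh^\top)v_i=\Pi v_i+\langle v_i,h\rangle w$. Minimality and (F1) give

$$
0\le\mathbb E\,H(\Pi+wh^\top)-H(\Pi)
=8t^2-\sum_i\Big[\psi(u_i)-\psi\big(\max\{u_i,4t|\langle v_i,h\rangle|\}\big)\Big].
$$

Every bracket is nonnegative because $\psi$ decreases. For an index counted in the lemma, the bracket is at least

$$
\psi(t)-\psi(2t)=\int_t^{2t}r^{1-p}\,dr\ge2^{1-p}t^{2-p}.
$$

The count is therefore at most $2^{p+2}t^p\le(8t)^p$. $\square$

## C. Proof of Lemma 5.3

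If $|Q|\le1$, take $\Lambda=0$. Otherwise choose a linear map $J$ as follows. For $p\le2$, let $J$ be an isometry from the span onto some $\mathbb R^d$. For $p\ge3$, apply (F2) to $(Q-Q)\cup\{w_1,\dots,w_k\}$, so that $d\le C\log k$. In both cases $J$ is injective on $Q$.

List one unit direction for each unordered pair of points of $J(Q)$, keeping repetitions. There are $N\le2k^2$ of them. Let $\Pi$ be given by Lemma 5.2, and put $\Lambda=16\Pi J$. Then (1) holds with

$$
M=\max\{32\|\Pi\|_F,\ k^{1/p}\}\le Ck^{2/p}(\log k)^{\gamma_p}.
$$

To prove (2), let $|S|\ge2$. Put $R=\operatorname{diam}J(S)$ and $\rho=\operatorname{diam}\Pi J(S)$. Choose $a,b\in J(S)$ at distance $R$, and let $h=(b-a)/R$. Every other $y\in J(S)$ satisfies

$$
\langle y-a,h\rangle+\langle b-y,h\rangle=R.
$$

So one of the pairs $\{a,y\}$ and $\{y,b\}$ has projection at least $R/2$ on $h$. That pair has length between $R/2$ and $R$. Its unit direction $v$ therefore satisfies $|\langle v,h\rangle|\ge1/2$ and $\|\Pi v\|\le2\rho/R$.

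Together with $\{a,b\}$, this gives $|S|-1$ distinct pairs with both properties. Letting $t$ decrease to $2\rho/R$ in Lemma 5.2 yields $|S|-1\le(16\rho/R)^p$. Since $16\rho=\operatorname{diam}\Lambda(S)$ and $R\ge\operatorname{diam}S$, this proves (2). $\square$

## D. Proof of Lemma 5.4

Let $S_0$ be the set of distinct means whose balls in $\operatorname{Bad}(q,r)$ meet $B(\Lambda q,3Mr)$. Put $S=S_0\cup\{q\}$. For $\mu\in S_0$, condition (2) for pairs and $M\ge1$ give

$$
\|\Lambda(\mu-q)\|\le3Mr+\frac{\|\mu-q\|+r}{27}\le3Mr+\frac{\|\Lambda(\mu-q)\|+Mr}{27}.
$$

Hence $\|\Lambda(\mu-q)\|\le4Mr$, and so $\operatorname{diam}\Lambda(S)\le8Mr$. Applying (2) to $S$ gives

$$
\sum_{\mu\in S_0}\|\mu-q\|^p\le(|S|-1)(\operatorname{diam}S)^p\le(8Mr)^p.
$$

By Minkowski's inequality,

$$
\Big(\sum_{\mu\in S_0}(\|\mu-q\|+r)^p\Big)^{1/p}\le8Mr+k^{1/p}r\le9Mr.
$$

The balls indexed by $S_0$ thus have total volume at most $\omega_p(Mr/3)^p\le\frac13\omega_p(Mr)^p$. $\square$

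## E. Proof of Lemma 5.5

**Step 1: enclosing $Y$ in a simplex.** Adding a point to $Y$ cannot decrease $\operatorname{lin}_p(Y)$. Adding a point $v$ of sufficiently large norm also preserves $\operatorname{gen}_p(Y)<B$. To see this, take a map $f$ with ratios in $[1,B']$, where $B'<B$, and set $f(v)=\|v\|e_1$. All new ratios tend to $1$ as $\|v\|\to\infty$.

Add $k-|Y|-d-1$ points in this way. Then add

$$
v_0=-K_0(1,\dots,1),\qquad v_j=v_0+K_je_j\quad(1\le j\le d),
$$

choosing $K_0,K_1,\dots,K_d$ sufficiently large in turn. The enlarged set, still called $Y$, has $k$ points. Its points other than $v_0,\dots,v_d$ lie in the interior of the simplex with these vertices.

**Step 2: making $Y$ rational.** The interior containment and the inequality $\operatorname{gen}_p(Y)<B$ survive small perturbations of $Y$. So does $\operatorname{lin}_p(Y)>A$. Otherwise there would be sets $Y_t\to Y$ and linear maps with ratios in $[1,A+1/t]$ on $Y_t$. These maps are bounded, because the simplex is nondegenerate. A subsequential limit would have ratios in $[1,A]$ on $Y$, a contradiction.

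We may therefore assume $Y\subset\mathbb Q^d$. The barycentric coordinates $\lambda_j(y)$ of each $y\in Y$ are then rational and nonnegative.

**Step 3: a dataset with repeated points.** Choose a positive integer $m$ such that all $m\lambda_j(y)$ are integers, and an integer $L\ge\max\{n_0,m/\alpha\}$. Note that $L>m$. For each $y\in Y$, form a subset $C_y$ from $L-m$ copies of $y$ and $m\lambda_j(y)$ copies of each $v_j$. It has size $L$ and Euclidean mean $y$. Let $y(i)$ be the point with index $i$.

We claim that no aligned embedding satisfies

$$
\|y(i)-y\|\le\|z_i-\bar z_y\|\le A\|y(i)-y\|\qquad\text{for all }i,y.\tag{3}
$$

Taking $y=y(i)$ in (3) gives $z_i=\bar z_{y(i)}$. Alignment then reads

$$
L\bar z_y=(L-m)\bar z_y+m\sum_j\lambda_j(y)\bar z_{v_j},\qquad\text{so}\qquad
\bar z_y=\sum_j\lambda_j(y)\bar z_{v_j}.
$$

Thus $y\mapsto\bar z_y$ is affine. Every point of $Y$ occurs as some $y(i)$, so (3) puts all ratios of this map in $[1,A]$. This contradicts $\operatorname{lin}_p(Y)>A$.

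**Step 4: distinct points and the Gaussian kernel.** Keep the partition and put $x_i=\tau y(i)+\tau^2ie_1$. For small $\tau>0$, these points are distinct and lie in the unit ball. As $\tau\to0$,

$$
\|\phi(x_i)-\phi(x_j)\|^2=2-2e^{-\|x_i-x_j\|^2/2}=\tau^2\|y(i)-y(j)\|^2+o(\tau^2).
$$

For vectors $\xi_j$ in any Hilbert space,

$$
\Big\|\xi_i-\frac1L\sum_{j\in C_y}\xi_j\Big\|^2
=\frac1L\sum_{j\in C_y}\|\xi_i-\xi_j\|^2-\frac1{2L^2}\sum_{j,j'\in C_y}\|\xi_j-\xi_{j'}\|^2.
$$

Applying this identity to the $\phi(x_j)$ and to the $y(j)$ shows that $d_{iy}/\tau\to\|y(i)-y\|$. In particular, for small $\tau$, the perturbed copies of $y$ in $C_y$ are strictly nearest to their own mean. The dataset is therefore $(\alpha,n_0)$-regular.

Suppose that $D_{\rm al}<A$ along a sequence $\tau\to0$. Scale the corresponding aligned embeddings so that $d_{iy}/\tau\le\|z_i-\bar z_y\|\le Ad_{iy}/\tau$, and translate them so that $z_1=0$. They are then bounded. A subsequential limit is aligned and satisfies (3), which is impossible. Hence $D_{\rm al}\ge A$ for all small $\tau$.

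Finally, take $f:Y\to\mathbb R^p$ with ratios in $[1,B']$, where $B'<B$. Set

$$
\bar z_y=\tau f(y),\qquad z_i=\bar z_{y(i)}+d_{i,y(i)}e_1.
$$

This preserves $d_{i,y(i)}$ exactly. For $y\ne y(i)$, the quotient $\|z_i-\bar z_y\|/d_{iy}$ tends to a ratio of $f$. Thus $D_{\rm free}\le B$ for all small $\tau$. $\square$

## F. Proof of Theorem 5.6

Run Algorithm 1 with the map from Lemma 5.3. The bounds between centers follow from (1) and (2). Fix a subset $C_c$, numbered as in the algorithm.

**The choices in step 4 exist.** Let $j<m$ and $r_j>0$. By (1), $\|b_j-\Lambda a_j\|\le Mr_j$. Since the radii are nondecreasing, $\|s_{j-1}\|\le Mr_j$. As $s_j$ ranges over $B(0,Mr_j)$, the point $b_j+s_j-s_{j-1}$ therefore stays in $B(\Lambda a_j,3Mr_j)$. By Lemma 5.4, the first condition excludes at most a third of the choices by volume. The same lemma with $q=\xi_m$ shows that the second condition also excludes at most a third. A valid choice remains.

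**The embedding is aligned.** The corrections $s_j-s_{j-1}$ sum to zero. By the definition of $w_c$,

$$
\sum_{j=1}^mz_j=\sum_{j=1}^mb_j=\Lambda\Big(\sum_{j<m}a_j+\sum_{j<m}(\xi_j-a_j)+\xi_m\Big)=m\Lambda\mu_c.
$$

**Followers.** Let $\mu$ be any mean and let $j<m$. If $r_j=0$, then $s_j=s_{j-1}=0$. In that case $\xi_j=a_j\in Q$ and $z_j=\Lambda\xi_j$, so (1) and (2) give the required bounds.

If $r_j>0$, then $z_j\notin\operatorname{Bad}(a_j,r_j)$, which gives

$$
\|z_j-\Lambda\mu\|\ge\frac{\|a_j-\mu\|+r_j}{27}\ge\frac{\|\xi_j-\mu\|}{27}.
$$

Since $a_j$ is a nearest mean, $r_j\le\|\xi_j-\mu\|$ and $\|a_j-\mu\|\le2\|\xi_j-\mu\|$. Hence

$$
\|z_j-\Lambda\mu\|\le3Mr_j+M\|a_j-\mu\|\le5M\|\xi_j-\mu\|.
$$

**The leader.** If $m=1$ or $r_{m-1}=0$, then $z_m=\Lambda\xi_m$ with $\xi_m\in Q$, and (1) and (2) apply. Otherwise $z_m\notin\operatorname{Bad}(\xi_m,r_{m-1})$, which gives the lower bound. Since $r_{m-1}\le r_m\le\|\xi_m-\mu\|$, we also have

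$$
\|z_m-\Lambda\mu\|\le Mr_{m-1}+M\|\xi_m-\mu\|\le2M\|\xi_m-\mu\|.\qquad\square
$$

## G. Proof of Theorem 5.7

By Lemma 5.5, it suffices to construct $Y\subset\mathbb R^{p+1}$ with

$$
|Y|\le k-p-2,\qquad\operatorname{gen}_p(Y)<1+\varepsilon,\qquad\operatorname{lin}_p(Y)\ge c\varepsilon k^{2/p}.
$$

**Construction.** Let $\delta=\varepsilon/(100\sqrt p)$, and let $E$ be a $\delta$-net of the unit sphere with $|E|\le C\delta^{-p}$. For an integer $m\ge2$, put $\eta=2\delta/m^2$ and

$$
G_0=\eta\{0,\dots,m-1\}^p,\qquad G_1=\eta m\{-m,\dots,m\}^p.
$$

Division with remainder gives $G_1-G_0\supseteq\eta\{-m^2,\dots,m^2\}^p$.

For $e\in E$, identify $e^\perp$ isometrically with $\mathbb R^p$ and let $Y_e=G_0\cup(e+G_1)$. Number these sets, translate the $l$-th by $lKe_1$ for a large $K$, and let $Y$ be their union. Then $|Y|\le C\delta^{-p}m^p$. We can therefore take $m=\lfloor c\delta k^{1/p}\rfloor$, which is at least $2$ by the hypothesis on $k$.

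**A nonlinear map of small distortion.** Fix a unit vector $u\in\mathbb R^p$. Map $b\in G_0$ to $b$, and map $e+a\in e+G_1$ to $u+a$. Distances within each grid are preserved.

For $a\in G_1$ and $b\in G_0$, we have $\|a-b\|\le\beta$, where $\beta=4\delta\sqrt p=\varepsilon/25$. The original distance $\|e+a-b\|$ lies in $[1,1+\beta]$, and the image distance lies in $[1-\beta,1+\beta]$. All ratios on $Y_e$ thus lie in

$$
\Big[\frac{1-\beta}{1+\beta},\ 1+\beta\Big].
$$

Translate the image of the $l$-th set by $lKu$. Ratios between different sets tend to $1$ as $K\to\infty$. For large $K$, we obtain $\operatorname{gen}_p(Y)\le(1+\beta)^2/(1-\beta)<1+\varepsilon$.

**Every linear map has large distortion.** Let $\Pi:\mathbb R^{p+1}\to\mathbb R^p$ be linear, with largest ratio $1$ on $Y$. Choose a unit vector $w\in\ker\Pi$ and $e\in E$ with $\|w-e\|\le\delta$. Then $w/\langle w,e\rangle=e+v$, where $v\in e^\perp$ and $\|v\|\le2\delta$.

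Choose $g\in G_1-G_0$ with $\|g-v\|_\infty\le\eta$. Each coordinate direction of $e^\perp$ is the direction of a pair in $G_0$, so $\Pi$ stretches it by at most $1$. Hence

$$
\|\Pi(e+g)\|=\|\Pi(g-v)\|\le p\eta.
$$

The vector $e+g$ is a difference of two points of $Y$, and it has norm at least $1$. Therefore

$$
\operatorname{lin}_p(Y)\ge\frac1{p\eta}=\frac{m^2}{2p\delta}\ge c\varepsilon k^{2/p}.\qquad\square
$$

## H. Proof of Theorem 5.8

Put $d=\lfloor\frac14\log k\rfloor$ and $\ell=\log d$, with natural logarithms. We work in $\mathbb R^{p+1}\oplus\mathbb R^d$ and assume throughout that $k$ is large. The first step constructs a pair of grids that exploits a small determinant, whatever the individual singular values are.

**Lemma H.1.** *Let $V$ be a $p$-dimensional subspace, identified isometrically with $\mathbb R^p$. Let $F\subset V^\perp\setminus\{0\}$ satisfy $1\le|F|\le\sqrt k$. There is a set $Y(V,F)$ of at most $k/(8(p+1))$ points with the following property.*

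*Let $\Pi$ be a linear map into $\mathbb R^p$ with $\|\Pi\|_{\rm op}\le1$. Put $T=\Pi|_V$ and $\Delta=\max\{|\det T|,d^{-p}\}$. If $f\in F$ satisfies $\Pi f\in T([-1,1]^p)$, then the smallest ratio $\varrho$ of $\Pi$ on $Y(V,F)$ satisfies*

$$
\varrho^p\le\frac{C\,|F|\,\Delta\,\ell}{k^2\|f\|^p}.
$$

*Proof.* Let $K=(2d^p)^p$. Apply (F3) to ellipsoids and the uniform measure on $[0,1]^p$, with $\beta=2^{-p}\omega_p/K$. This gives a set $U\subset[0,1]^p$ with $|U|\le CK\ell$.

Consider an ellipsoid whose semi-axes are at most $1/2$ and have product at least $1/K$. It is covered by $2^p$ unit lattice cubes, and one of them contains at least $\beta$ of its volume. Hence every such ellipsoid meets $U+\mathbb Z^p$.

For a small constant $c$, set

$$
a=\Big\lfloor c\Big(\frac k{|F||U|}\Big)^{1/p}\Big\rfloor,\qquad b=\lfloor ck^{1/p}\rfloor,\qquad\eta=\frac1{ab}.
$$

Since $|U|$ is polylogarithmic in $k$, both integers are positive, and $\eta^p\le C|F|K\ell/k^2$. Define

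$$
Y(V,F)=\eta\{0,\dots,b-1\}^p\ \cup\ \Big(F+\eta\big(U+b\{-3a,\dots,3a\}^p\big)\Big).
$$

This set has at most $(1+7^p)c^pk\le k/(8(p+1))$ points. Its differences include $f+\eta(u+j)$ for all $f\in F$, $u\in U$ and $j\in\mathbb Z^p$ with $\|j\|_\infty\le3ab$.

Now let $\Pi$ and $f$ be as in the statement, and write $\Pi f=-Tv$ with $v\in[-1,1]^p$. Let $\sigma_1,\dots,\sigma_p\le1$ be the singular values of $T$, and put $\sigma_i'=\max\{\sigma_i,d^{-p}\}$. Then $\prod_i\sigma_i'\le\Delta\le1$. Indeed, the product equals $|\det T|$ if no value was increased, and is at most $d^{-p}$ otherwise.

Let $\rho=(\Delta/K)^{1/p}$. Take the ellipsoid centered at $v/\eta$ with semi-axes $\rho/\sigma_i'$ along the right singular vectors of $T$. These semi-axes are at most $d^pK^{-1/p}=1/2$, and their product is at least $1/K$. The ellipsoid therefore contains a point $u+j\in U+\mathbb Z^p$. This point has $\|j\|_\infty\le ab+3/2\le3ab$, and

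$$
\|\Pi(f+\eta(u+j))\|=\eta\|T(u+j-v/\eta)\|\le\eta\rho.
$$

Since $f\perp V$, the vector $f+\eta(u+j)$ has norm at least $\|f\|$. Finally, $(\eta\rho)^p\le C|F|\Delta\ell/k^2$. $\square$

**The offsets.** Put $\beta_1=(2\pi)^{-p/2}e^{-1/2}\omega_pd^{-p}$. For a standard Gaussian $g\in\mathbb R^d$, we have $\mathbb P(\|g\|<\sqrt d/2)\le e^{-cd}\le\beta_1/2$.

Apply (F3), with threshold $\beta_1/2$, to the Gaussian measure conditioned on $\|g\|\ge\sqrt d/2$ and to the sets

$$
\{g\in\mathbb R^d:\|Ag\|\le1\},\qquad A\in\mathbb R^{p\times d}.
$$

We obtain a set $G$ of at most $Cd^{p+1}\ell$ vectors, each of norm at least $\sqrt d/2$. It meets every such set whose standard Gaussian measure is at least $\beta_1$. Let

$$
F^*=\{2^sg:\ g\in G,\ s\in\mathbb Z,\ 0\le s\le\log_2d\}\subset\mathbb R^d.
$$

Then $|F^*|\le Cd^{p+1}\ell^2\le\sqrt k$.

**The set $Y$.** For $1\le j\le p+1$, let $V_j$ be the orthogonal complement of $e_j$ in $\mathbb R^{p+1}$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of the whole space, with $|\mathcal N|\le5^{d+p+1}\le k/4$. Define

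$$
Y=\{0\}\cup\mathcal N\cup\bigcup_{j=1}^{p+1}\big(Y(V_j,\{e_j\})\cup Y(V_j,F^*)\big).
$$

Then $|Y|\le1+k/2\le k-(d+p+2)$.

Let $\Pi$ be linear with $\|\Pi\|_{\rm op}=1$. By (F5), its largest ratio on $Y$ is at least $1/2$. We show that its smallest ratio $\varrho$ satisfies

$$
\varrho^p\le C\ell^3d^{1-p/2}k^{-2}.\tag{4}
$$

Since $\varrho$ is continuous in $\Pi$, we may assume that $\Pi$ has rank $p$ on $\mathbb R^{p+1}$. Choose $j$ maximizing $|\det(\Pi|_{V_j})|$, and put $T=\Pi|_{V_j}$. This map is invertible.

**Case 1: $|\det T|\le d^{-p}$.** By Cramer's rule and the choice of $j$, we have $\Pi e_j\in T([-1,1]^p)$. Lemma H.1 with $F=\{e_j\}$ gives $\varrho^p\le C\ell d^{-p}k^{-2}$, which implies (4).

**Case 2: $|\det T|>d^{-p}$.** Here $\Delta=|\det T|$. Let $s$ be the largest integer with $2^{-sp}\Delta\ge d^{-p}$. Then $0\le s\le\log_2d$.

The ellipsoid $\mathcal E=2^{-s}T(B(0,1))$ lies in the unit ball and has volume at least $\omega_pd^{-p}$. Its standard Gaussian measure is thus at least $\beta_1$. For a standard Gaussian $g\in\mathbb R^d$, the covariance of $\Pi g$ is at most the identity. By (F4), the set

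$$
\{g:\Pi g\in\mathcal E\}=\{g:\|2^sT^{-1}\Pi g\|\le1\}
$$

has Gaussian measure at least $\beta_1$. It therefore contains some $g\in G$.

The vector $f=2^sg$ belongs to $F^*$ and satisfies $\Pi f\in T([-1,1]^p)$. The maximality of $s$ gives $2^{sp}>2^{-p}d^p\Delta$, so $\|f\|^p\ge4^{-p}d^{3p/2}\Delta$. Lemma H.1 with $F=F^*$ now yields

$$
\varrho^p\le\frac{C\,d^{p+1}\ell^2\cdot\Delta\,\ell}{k^2\,d^{3p/2}\Delta}=C\ell^3d^{1-p/2}k^{-2}.
$$

This proves (4) in both cases. Consequently $\operatorname{lin}_p(Y)\ge ck^{2/p}d^{1/2-1/p}\ell^{-3/p}$, and Lemma 5.5 completes the proof. $\square$

## I. Limitation

For $p\ge3$, a factor $(\log\log k)^{3/p}$ remains between the two bounds. The upper bound is an existence result, and we make no claim about the time needed to minimize the energy.

The lower bounds concern exact alignment and worst-case multiplicative error. They do not bound average error or downstream accuracy. The hard datasets have small diameter relative to the kernel bandwidth. Their partitions are prescribed, and the proof needs a positive, though arbitrarily small, fraction of points to lie near the mean of another subset. We do not claim that the clustering step of Ψ-DR would return these partitions.
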